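# Density Suffices: Optimal Replay Buffers for Local Learners in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rehearsal methods for Continual Learning (CL) keep a small buffer of old samples. Leading selection methods search over subsets by bilevel optimization, and Gao et al. recently proposed replacing this search with a preference for high-density samples. We prove that, for nearest-neighbor and kernel-smoothing learners on high-dimensional features, density scores carry asymptotically all the information that such a search can use. The result covers mixtures whose components satisfy a Poincaré inequality, and sample sizes up to the exponential of a small power of the effective dimension. Simultaneously for all $2^n$ subsets of the training set, the Mean Squared Error (MSE) to the Bayes predictor equals, up to $o(1)$, an explicit function of per-sample scores. Consequently, keeping the densest samples of a component minimizes its test error at every budget, against all competing subsets. For Gaussian and other product classes we find the exact memory exponent at which forgetting begins. In the Gaussian case, $n^{2/3}$ density-ranked samples suffice at every positive normalized class separation. No selection method has this property with a smaller exponent, and uniform sampling does not have it with any exponent below one.

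**Index Terms**—Continual Learning, Coreset Selection, Nearest Neighbors, Poincaré Inequality, Moderate Deviations

## I. Introduction

A model trained on a sequence of tasks tends to lose what it learned on the earlier ones. Rehearsal counters this by storing a few old samples and training on them together with the new data. Its success depends on which samples are stored.

Bilevel methods [2]–[4] evaluate a candidate subset through the model trained on it, which is expensive. Gao et al. [1] propose PDAC, which instead favors individual samples of high estimated density, and they report that it outperforms these methods. Their analysis bounds the variance part of the MSE from above, for random buffers and a learner that behaves locally. It leaves open the question behind their experiments: *can a per-sample density score compete with the best subset?*

Classical theory suggests that it cannot. In fixed dimension the densest samples crowd around the modes, whereas optimal quantizers have point density proportional to $p^{d/(d+2)}$ and are more spread out than the data [5].

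We show that high dimension reverses the answer. **For local averaging learners, the test error of every buffer is asymptotically determined by the density scores of its members.** The positions of the stored samples relative to one another have no further effect, even if the selector knows the data distribution and has unlimited computation.

Our contributions are as follows:

- **Sufficiency (Theorem IV.2).** We give a formula for the MSE, including both bias and variance. It holds simultaneously for all subsets, all $k$-nearest-neighbor rules and all smoothers with a positive non-increasing kernel.
- **Optimality (Theorem V.1).** A single ranking of each component is asymptotically optimal for that component's error, for every budget and every such learner.
- **Exact memory thresholds (Theorem VI.1).** We compute the critical buffer exponent for the best subset, for uniform sampling and for a population version of PDAC.
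- **A conditional limit theorem (Theorem IV.1).** Inner products of independent Poincaré vectors have Gaussian tails with small relative error, even after conditioning on a very rare event.

## II. Related Works

### A. Coreset Selection

Sorscher et al. [6] analyze margin-based pruning for the perceptron by the replica method. They also use distance to a prototype as a practical score, so the ranking we study is a known heuristic. Kolossov et al. [7] derive asymptotics for schemes that select samples independently. Hanneke et al. [8] bound the performance of the best subset on worst-case datasets. For nearest neighbors, finding a smallest consistent subset is hard to approximate in the worst case [9]. To our knowledge, no earlier work determines the test risk of all subsets of a high-dimensional sample at once for these learners.

### B. Rehearsal-based Continual Learning

iCaRL [10] orders each class by herding and truncates the lists as classes arrive. Nearest-neighbor prediction on fixed features is a competitive CL method [11], and it is one of the learners covered here.

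### C. Nearest Neighbors in High Dimension

The tendency of central points to be nearest neighbors of many others is known as hubness. Newman, Rinott and Tversky [12] studied it for independent coordinates, in a limit where the dimension grows before the sample size. Radovanović et al. [13] documented its role in learning. Kontoyiannis and Zamir [14] showed that matches in an exponentially large product codebook come from atypical codewords, the same tradeoff that produces our exponents. Pronzato and Zhigljavsky [15] optimize random quantizers for spherical laws. These works do not treat arbitrary data-dependent subsets.

Jiang, Lee and Vempala [16] relate a Wasserstein central limit theorem for inner products of isotropic log-concave vectors to the KLS conjecture. We need relative tail errors under conditioning, and we obtain them without isotropy or log-concavity.

We borrow three techniques. Appell polynomials are used in connection with Poincaré inequalities in [17], [18]. The passage from cumulants to tails is due to Rudzkis, Saulis and Statulevičius [19]. The treatment of rectangles through limited independence follows [20].

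## III. Problem Formulation

At a given stage of CL, the features follow a mixture $\sum_{a=1}^K\pi_aP_a$ on $\mathbb R^d$. Component $P_a$ has mean $m_a$, covariance $\Sigma_a$ and label $y_a$. Several components may share a label. The training samples $x_i\sim P_{b(i)}$, $i\in[n]$, are independent, and the assignments $b(i)$ are given.

The learner is trained on a nonempty subset $\mathcal M\subseteq[n]$. In CL this is the buffer together with the current task's data. At a test point $x$ it computes $r_i=|x-x_i|^2$ and outputs

$$f_{\mathcal M}(x)=\sum_{i\in\mathcal M}w_i(\mathbf r)\,e_{y_{b(i)}},$$

where $e_y$ is the one-hot vector of label $y$. A **local learner** is either of the following.

- The $k$-nearest-neighbor rule, for any $1\le k\le|\mathcal M|$. It puts weight $1/k$ on the $k$ smallest $r_i$, breaking ties by index.
- A kernel smoother $w_i=\phi(r_i)/\sum_{j\in\mathcal M}\phi(r_j)$, for any non-increasing $\phi:\mathbb R\to(0,\infty)$. This includes the Gaussian kernel at every bandwidth.

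Following [1], we measure the MSE to the Bayes predictor $f^*(x)=\mathbb E[e_y\mid x]$:

$$\mathcal R(\mathcal M)=\mathbb E_X|f_{\mathcal M}(X)-f^*(X)|^2 .$$

Throughout, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, and $c,C$ are positive absolute constants.

**Table I. Symbols**

| Symbol | Description |
|---|---|
| $\mathcal S_a=\{i:b(i)=a\}$ | Samples of component $a$ |
| $s_{ia}=\lvert x_i-m_a\rvert^2$ | Density score of $x_i$ for component $a$ (smaller is denser) |
| $D_{ab}=\operatorname{tr}(\Sigma_a\Sigma_b)$ | Effective dimension of a pair of components |
| $\mathcal B_a(\mathcal M)$ | Component error $\mathbb E_{X\sim P_a}\lvert f_{\mathcal M}(X)-e_{y_a}\rvert^2$ |
| $\bar\Phi$ | Standard normal upper tail |

Up to an affine change, $s_{ia}$ is the negative log-density of $x_i$ under a spherical Gaussian fitted to $P_a$. Theorem IV.2 shows that it also orders the true masses of balls around the samples of $\mathcal S_a$.

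## IV. The Sufficiency of Data Density for Sample Selection

All proofs are in the Appendix.

### A. Error Decomposition in Buffer Selection

Fix a test component $a$. For a sample $i$ with $b=b(i)$, define

$$W_i(x)=\frac{\langle x-m_a,\;x_i-m_b\rangle}{\sqrt{D_{ab}}},\qquad \tilde r_i(x,z)=s_{ia}+|x-m_b|^2-|m_a-m_b|^2-2\sqrt{D_{ab}}\,z .\tag{1}$$

**Proposition IV.1.** *Let $\mathcal B^*=\mathbb E|f^*(X)-e_y|^2$. Then*

$$\mathcal R(\mathcal M)=\sum_a\pi_a\mathcal B_a(\mathcal M)-\mathcal B^*,\qquad |x-x_i|^2=\tilde r_i(x,W_i(x)).$$

**Remark.** Apart from the scores, the geometry of the samples enters only through the variables $W_i(X)$. They are affine functions of one vector in $\mathbb R^d$, so they are strongly dependent when $n\gg d$. The question is whether a selector can exploit this dependence.

### B. Behavior of Inner Products in Local Regions

**Assumption IV.1.** Each $P_a$ has finite moments, and $\operatorname{Var}_{P_a}g\le\mathbb E_{P_a}|\nabla g|^2$ for all polynomials $g$.

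**Assumption IV.2.** For some $D$ exceeding an absolute constant, $D\le D_{ab}\le D^{11/10}$ for all $a,b$. With $\ell=D^{1/100}$, we have $K\le\ell$, and $n$, $d$ and all $|m_a-m_b|$ are at most $e^\ell$.

The constant one in Assumption IV.1 only fixes the unit of length. The assumption holds for every 1-Lipschitz image of a standard Gaussian vector, such as the output of a Lipschitz generator followed by a Lipschitz encoder. After rescaling, it also holds for all isotropic log-concave laws, with $D\asymp d/\log^2d$, by [21]. When $D$ is a power of $d$, Assumption IV.2 allows every polynomial sample size.

**Theorem IV.1.** *Let $P,Q$ be centered laws satisfying Assumption IV.1. Suppose that $V=\operatorname{tr}(\Sigma_P\Sigma_Q)\ge D\ge C$ and that $\operatorname{tr}\Sigma_P^2,\operatorname{tr}\Sigma_Q^2\le D^{11/10}$. Put $L=D^{1/24}$, and let $B$ be any Borel set with $P(B)\ge e^{-L}$. Then for all $y$ outside a set of $Q$-measure at most $2e^{-L}$, and all $t\le cL$,*

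$$\left|\log\frac{\mathbb P_{X\sim P}\big(\langle X,y\rangle>t\sqrt V\mid X\in B\big)}{\bar\Phi(t)}\right|\le\frac{C(1+t_+^3)}{L}.\tag{2}$$

**Remark.** The set $B$ needs no regularity. We can therefore condition on the distances from the test point to other training samples, and apply the theorem repeatedly.

### C. Sample Selection with Density Scores

Let $X\sim P_a$, and let $Z_1,\dots,Z_n$ be standard normal variables, independent of each other and of $X$. Define the **score risk**

$$\tilde{\mathcal B}_a(\mathcal M)=\mathbb E\Big|\sum_{i\in\mathcal M}w_i(\tilde{\mathbf r})\,e_{y_{b(i)}}-e_{y_a}\Big|^2,\qquad \tilde{\mathbf r}=\big(\tilde r_i(X,Z_i)\big)_{i\in\mathcal M}.\tag{3}$$

It depends on the training data only through the pairs $(b(i),s_{ia})$, $i\in\mathcal M$.

**Theorem IV.2.** *There is a universal function $\varepsilon(D)$, tending to zero as $D\to\infty$, with the following property. Under Assumptions IV.1 and IV.2, with probability at least $1-e^{-\ell}$ over the training set,*

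$$|\mathcal B_a(\mathcal M)-\tilde{\mathcal B}_a(\mathcal M)|\le\varepsilon(D)\tag{4}$$

*for every component $a$, every nonempty $\mathcal M\subseteq[n]$ and every local learner.*

*On the same event, if $i,j\in\mathcal S_a$ and $s_{ia}\le s_{ja}$, then for every radius $R$,*

$$P_a(|X-x_j|\le R)\le(1+\varepsilon(D))\,P_a(|X-x_i|\le R)+2n^{-2}.\tag{5}$$

**Corollary IV.1.** *On this event, for any family of admissible subsets, a minimizer of $\sum_a\pi_a\tilde{\mathcal B}_a$ has MSE within $2\varepsilon(D)$ of the smallest MSE in the family.*

This gives our first conclusion. **(C1) Given the population law, a selector that sees only components and density scores asymptotically matches the exact bilevel optimum.**

## V. Density-Ranked Sample Selection for CL

To protect a given component, no optimization of (3) is needed.

**Algorithm 1 (density ranking).**

1. At the end of a task, compute the sample mean of each of its components.
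2. Sort each component by increasing distance to that mean, and store the first $N_a$ samples.
3. When a later task reduces the quota $N_a$, truncate the stored list.

The total cost is $O(nd+n\log n)$.

**Theorem V.1.** *On the event of Theorem IV.2, the following hold.*

*(i) For any $\mathcal M$ and $a$, let $\mathcal M'$ be obtained by replacing $\mathcal M\cap\mathcal S_a$ with equally many samples of $\mathcal S_a$ having the smallest scores $s_{ia}$. For every local learner,*

$$\mathcal B_a(\mathcal M')\le\mathcal B_a(\mathcal M)+2\varepsilon(D).$$

*(ii) Let $n_a=|\mathcal S_a|$. Outside a further event of probability at most $Cn_a^{-1/2}$, part (i) also holds for the order used in Algorithm 1, with an additional universal error $\varepsilon'(n_a)$ that tends to zero as $n_a\to\infty$.*

*(iii) Suppose that each class is one component and that the learner is the 1-nearest-neighbor rule. Let $\mathcal M^\star_{\rm old}$ contain the $N_a\ge1$ lowest-score samples of each old class, and let $\mathcal M^\star$ add all current data. Every $\mathcal M$ with the same quotas and all current data satisfies*

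$$\mathcal R(\mathcal M^\star)\le\mathcal R(\mathcal M)+\sum_{a\ \rm old}\pi_a\mathcal B_a(\mathcal M^\star_{\rm old})+\sum_{a\ \rm current}\pi_a\mathcal B_a([n])+2\varepsilon(D).$$

**Remark.** The competitor in (i) may be chosen after seeing all later tasks. Dense samples can also attract test points of other classes, which accounts for the two sums in (iii). Neither sum measures forgetting. The first is the error among old classes before the new task arrives, and the second is the error on new classes under joint training.

Hence **(C2) one density ranking protects a component optimally at every budget, without knowledge of the learner or of later tasks.**

## VI. Comparison of Selection Strategies

### A. Setup

Fix the number of classes $K$, with at least one old and one current class. Each class is one component with $n/K$ samples

$$x_i=m_{b(i)}+\Sigma^{1/2}G_i,\qquad\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d).$$

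The coordinates of $G_i$ are independent copies of a fixed variable $G$ with mean zero, variance one and $\mathbb EG^4=\kappa>1$. We assume that $\mathbb Ee^{tG^2}<\infty$ for some $t>0$. Gaussian classes have $\kappa=3$.

Let $n$ and $D=\operatorname{tr}\Sigma^2$ tend to infinity under Assumptions IV.1 and IV.2, and suppose that

$$\frac{|m_a-m_b|^2}{\sqrt{2(\kappa+3)D\log n}}\longrightarrow\sigma_{ab}\in(0,2)\qquad(a\ne b).$$

For an old class $a$, let $\sigma_a$ be the minimum of $\sigma_{ab}$ over current classes $b$. The learner is the $k$-nearest-neighbor rule with $k=n^{o(1)}$. It receives all current data and $N=\lfloor n^\gamma\rfloor$ samples of each old class, where $0<\gamma<1$.

A **score rule** keeps, in each old class, the $N$ samples with the largest values of

$$S_i=-\frac1{\sqrt{\kappa-1}}\sum_\nu v_\nu(G_{i\nu}^2-1),\qquad |v|=1,\quad \|v\|_\infty^2\log n\to0 .$$

We allow the $S_i$ to be perturbed by amounts that are uniformly $o(\sqrt{\log n})$ in probability. The **correlation** of the rule is the following limit, which we assume exists:

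$$\varrho=\varrho_{\max}\lim\frac{\langle v,\lambda\rangle}{|\lambda|},\qquad\varrho_{\max}=\sqrt{\frac{\kappa-1}{\kappa+3}} .$$

Algorithm 1 has $v=\lambda/|\lambda|$ and $\varrho=\varrho_{\max}$. We include uniform sampling by taking independent standard normal $S_i$, with $\varrho=0$.

### B. The Forgetting Threshold

Define

$$\gamma^*(\varrho,\sigma)=\cos^2\big(\arcsin\varrho+\arccos(1-\sigma)\big),\tag{6}$$

where the angle is clipped to $[0,\pi/2]$.

**Theorem VI.1.** *In this setting $\mathcal B^*\to0$, and the following hold in probability.*

*(i) Under a score rule with correlation $\varrho$, we have $\mathcal B_a\to0$ for every current class and for every old class with $\gamma>\gamma^*(\varrho,\sigma_a)$. An old class with $\gamma<\gamma^*(\varrho,\sigma_a)$ has $\mathcal B_a\ge1-o(1)$.*

*(ii) If $\gamma<\gamma^*(\varrho_{\max},\sigma_a)$, then $\mathcal B_a(\mathcal M)\ge1-o(1)$ uniformly over all $\mathcal M$ that contain the current data and at most $N$ samples of class $a$.*

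*(iii) Let $k=1$, and let $\gamma$ differ from every $\gamma^*(\varrho_{\max},\sigma_a)$. The MSE of Algorithm 1 and the minimum MSE over all buffers with these quotas have the same limit,*

$$2\sum_{a\ \rm old}\pi_a\,\mathbf 1\{\gamma<\gamma^*(\varrho_{\max},\sigma_a)\}.$$

**Table II. Critical exponent for Gaussian classes**

| Selection | $\varrho$ | $\sigma\to0$ | $\sigma=0.1$ | $\sigma=0.5$ |
|---|---|---|---|---|
| Densest first, or best subset | $1/\sqrt3$ | $2/3$ | $0.233$ | $0$ |
| Uniform | $0$ | $1$ | $0.81$ | $0.25$ |
| Least dense first | $-1/\sqrt3$ | $1$ | $1$ | $0.825$ |

Since $\sup_\sigma\gamma^*(\varrho_{\max},\sigma)=4/(\kappa+3)$, we obtain **(C3) a buffer of $n^{4/(\kappa+3)}$ density-ranked samples per class prevents forgetting at every $\sigma>0$, and no selector achieves this with a smaller exponent.**

### C. The Effect of the Projection Dimension

Consider PDAC within a Gaussian class, with one mixture component, population parameters and projection onto $d'\gg\log n$ principal directions. It draws samples without replacement with weights $\exp(-\frac12\sum_{\nu\le d'}G_{i\nu}^2)$.

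This is equivalent to adding independent Gumbel variables to the log-weights and keeping the largest $N$. Those variables are uniformly $O(\log n)$ in probability, so they perturb the normalized score by $O(\log n/\sqrt{d'})=o(\sqrt{\log n})$. Theorem VI.1 therefore applies with

$$\varrho^2=\frac{(\lambda_1+\dots+\lambda_{d'})^2}{3d'\,(\lambda_1^2+\dots+\lambda_d^2)}\le\frac13 .$$

The best projection dimension maximizes this ratio. Including too many weak directions lowers it, in qualitative agreement with the ablation in [1].

## VII. Conclusion and Future Works

For local averaging learners in high dimension, density scores determine the MSE of every buffer, and density ranking protects each component optimally. In product models it saves a polynomial factor of memory over uniform sampling, and no other selector improves the exponent.

The results are asymptotic. We have not optimized the powers of $D$, and the error bounds are not numerically useful at common feature dimensions. The features are fixed, and networks trained end to end are not covered. Two natural next questions are the largest sample size for which sufficiency holds and the effect of features that change between tasks.

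## Appendix

### Proof of Proposition IV.1

The first identity follows from $\mathbb E[e_y-f^*(X)\mid X]=0$. For the second, expand

$$|x-x_i|^2=s_{ia}+|x-m_a|^2-2\langle x-m_a,m_b-m_a\rangle-2\langle x-m_a,x_i-m_b\rangle .$$

The two middle terms sum to $|x-m_b|^2-|m_a-m_b|^2$. $\square$

### Relevant Lemmas and Proofs

Identify a symmetric tensor $T$ of order $j$ with the polynomial $T(\theta)=\langle T,\theta^{\otimes j}\rangle$. Write $T[u]$ for its contraction with a vector $u$. Multiplication of polynomials corresponds to the symmetrized tensor product, so $|TT'|\le|T||T'|$.

For a centered vector $X$, define homogeneous parts of formal power series in $\theta$ by

$$\mu(\theta)=\mathbb Ee^{\langle X,\theta\rangle}=\sum_{j\ge0}\mu_j,\qquad\log\mu=\sum_{j\ge2}\Lambda_j,\qquad\frac{e^{\langle x,\theta\rangle}}{\mu(\theta)}=\sum_{j\ge0}A_j(x).$$

The Appell tensors $A_j$ satisfy $A_0=1$, $A_1(x)=x$ and, for $j\ge1$,

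$$\mathbb EA_j(X)=0,\qquad\partial_{x_\nu}\langle A_j(x),T\rangle=\langle A_{j-1}(x),T[e_\nu]\rangle.\tag{7}$$

**Lemma A.1.** *Let $X$ be centered, with covariance $\Sigma$, and satisfy Assumption IV.1. Let $p\ge2$ be a power of two, and let $T$ be a symmetric tensor of order $j$.*

*(a) $\|\langle A_j(X),T\rangle\|_p\le p^j|T|$.*

*(b) $|\Lambda_j|^2\le\operatorname{tr}(\Sigma^2)/j$ for $j\ge2$.*

*(c) If $H\ge p$ and $H^4\ge\operatorname{tr}\Sigma^2$, then $\|T(X)\|_p\le e^2j!\,H^j|T|$.*

*Proof.* (a) Let $F$ be a vector-valued polynomial with mean zero. Summing the Poincaré inequality over coordinates gives $\|F\|_2\le\|\nabla F\|_2$. For $p\ge4$, apply it to the polynomial $|F|^{p/2}$ and use Hölder's inequality:

$$\|F\|_p^p\le\|F\|_{p/2}^p+\tfrac{p^2}4\|F\|_p^{p-2}\|\nabla F\|_p^2 .$$

Thus $\|F\|_p^2\le\|F\|_{p/2}^2+\frac{p^2}4\|\nabla F\|_p^2$, and iteration gives $\|F\|_p\le p\|\nabla F\|_p$. By (7), all derivatives of $\langle A_j,T\rangle$ of order below $j$ have mean zero, and the derivative of order $j$ is $T$. Apply the inequality $j$ times.

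(b) Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$. Differentiating $\log\mu$ gives

$$j\,\Lambda_j[e_\nu]=\mathbb E[X_\nu A_{j-1}(X)].$$

Let $T_\nu$ be the restriction of $\Lambda_j[e_\nu]$ to entries whose indices are all at least $\nu$. Applying the $L^2$ inequality $j-2$ times gives

$$\mathbb E\langle A_{j-1}(X),T_\nu\rangle^2\le\mathbb E|T_\nu[X]|^2\le\lambda_\nu|T_\nu|^2 .$$

By Cauchy–Schwarz,

$$j|T_\nu|^2=\mathbb E\big[X_\nu\langle A_{j-1}(X),T_\nu\rangle\big]\le\lambda_\nu|T_\nu|,$$

so $|T_\nu|\le\lambda_\nu/j$. Each entry of $\Lambda_j$ has a smallest index in one of $j$ positions. Hence $|\Lambda_j|^2\le j\sum_\nu|T_\nu|^2\le\operatorname{tr}(\Sigma^2)/j$.

(c) By (b) and submultiplicativity,

$$\sum_{i\ge0}H^{-i}|\mu_i|\le\exp\Big(\sum_{i\ge2}H^{2-i}\Big)\le e^2 .$$

The definition of $A_i$ gives $x^{\otimes j}/j!=\sum_{i\le j}A_i(x)\mu_{j-i}$. Contracting $T$ with $\mu_{j-i}$ gives a symmetric tensor of norm at most $|T||\mu_{j-i}|$. Therefore (a) yields

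$$\|T(X)\|_p\le j!\,|T|\sum_{i\le j}p^i|\mu_{j-i}|\le e^2j!\,H^j|T|.\qquad\square$$

The next lemma is the case $\gamma=1$ of [19, Theorems 2.3 and 2.4].

**Lemma A.2 (Rudzkis–Saulis–Statulevičius).** *Suppose that $\Xi$ has mean zero and variance one. Suppose also that its $j$-th cumulant is at most $(j!)^2/\Delta^{j-2}$ in absolute value for all $j\ge3$, where $\Delta\ge C$. Then for all $t\le c\Delta^{1/3}$,*

$$\big|\log\big(\mathbb P(\Xi>t)/\bar\Phi(t)\big)\big|\le C(1+t_+^3)\Delta^{-1/3}.$$

Call two random vectors $\mathbf r,\tilde{\mathbf r}\in\mathbb R^{\mathcal M}$ **$\epsilon$-close** if

$$\Big|\mathbb E\prod_ih_i(r_i)-\mathbb E\prod_ih_i(\tilde r_i)\Big|\le\epsilon$$

for all non-decreasing functions $h_i:\mathbb R\to[0,1]$.

**Lemma A.3.** *There is a universal function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds. Let $\mathbf r,\tilde{\mathbf r}$ be $\epsilon$-close, and let the coordinates of $\tilde{\mathbf r}$ be independent and atomless. For any local learner and any $\mathcal M_+\subseteq\mathcal M$, the weight $F=\sum_{i\in\mathcal M_+}w_i$ satisfies*

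$$|\mathbb EF(\mathbf r)^2-\mathbb EF(\tilde{\mathbf r})^2|\le\omega(\epsilon).$$

*Proof.* **Step 1: races.** We may assume that $\epsilon$ is small. In a race, each sample receives a time, using randomness that is independent across samples and of the distances. The smallest finite time wins, with ties broken by index. We use two kinds of race.

- The time is $E_i/\phi(r_i)$, with $E_i$ standard exponential. Sample $i$ wins with probability equal to its kernel weight.
- The time is $r_i$ with probability $u>0$, and $\infty$ otherwise. The $j$-th nearest sample wins with probability $u(1-u)^{j-1}$.

Take two races with independent randomness. Let $F_1,F_2$ be the probabilities, given the distances, that their winners lie in $\mathcal M_+$. We claim that

$$|\mathbb E(F_1F_2)(\mathbf r)-\mathbb E(F_1F_2)(\tilde{\mathbf r})|\le C\epsilon^{1/4}.\tag{8}$$

In each race, let $\tau_+$ and $\tau_-$ be the least times in $\mathcal M_+$ and in its complement, with $\min\emptyset=\infty$. Given the distances, the joint survival function of the four resulting times is a product of non-decreasing functions of the $r_i$. It therefore differs by at most $\epsilon$ between the two models. The probability of each box used below differs by at most $16\epsilon$.

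Consider one race, and compute probabilities under $\tilde{\mathbf r}$. Then $\tau_+$ and $\tau_-$ are independent, and $\tau=\min(\tau_+,\tau_-)$ has no finite atoms. For an integer $m\ge2$, let $J$ be the largest integer with $J/m<\mathbb P(\tau<\infty)$. Choose $-\infty=t_0<\dots<t_J$ with $\mathbb P(\tau\le t_l)=l/m$. Put $I_l=(t_{l-1},t_l]$ for $l\le J$, and $I_{J+1}=(t_J,\infty)$.

In either model, the event that $\mathcal M_+$ wins lies between the disjoint unions

$$\mathcal A^-=\bigcup_{l\le J}\{\tau_+\in I_l,\ \tau_->t_l\},\qquad \mathcal A^+=\bigcup_{l\le J+1}\{\tau_+\in I_l,\ \tau_->t_{l-1}\}.$$

Under $\tilde{\mathbf r}$ we have $\mathbb P(\tau_\pm\in I_l)\,\mathbb P(\tau_\mp>t_{l-1})\le1/m$. Multiplying these two inequalities and dividing by $\mathbb P(\tau>t_{l-1})$ gives

$$\mathbb P(\tau_+\in I_l,\ \tau_-\in I_l)\le\frac1{m(m-l+1)}.$$

Also $\mathbb P(\tau\in I_{J+1})\le1/m$. Hence $\mathbb P(\mathcal A^+\setminus\mathcal A^-)\le(1+\log m)/m$.

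For the two races together, the inner and outer events each consist of at most $m^2$ boxes. The left side of (8) is thus at most $16m^2\epsilon+2(1+\log m)/m$. Taking $m=\lceil\epsilon^{-1/3}\rceil$ proves (8), and with it the lemma for kernel smoothers.

**Step 2: nearest-neighbor rules.** Fix $\eta\in(0,1)$. Let $\varphi$ equal one on $[0,1]$, vanish on $[1+\eta,\infty)$ and be linear in between. Weierstrass approximation of $z\mapsto\varphi(-\log z)/z$ on $[0,1]$ gives finitely many coefficients $c_\nu$, depending only on $\eta$, such that

$$\Big|\varphi(s)-\sum_{\nu\ge1}c_\nu e^{-\nu s}\Big|\le\eta e^{-s}\qquad(s\ge0).$$

For every $k$ it follows that

$$\frac1k\sum_{j\ge1}\Big|\mathbf 1\{j\le k\}-\sum_\nu c_\nu e^{-\nu j/k}\Big|\le2\eta .$$

Now $k^{-1}e^{-\nu j/k}=\beta_\nu u_\nu(1-u_\nu)^{j-1}$, where $u_\nu=1-e^{-\nu/k}$ and $\beta_\nu=1/(k(e^{\nu/k}-1))\le1$. Thus $F$ is everywhere within $2\eta$ of $\sum_\nu c_\nu\beta_\nu F_\nu$, where the $F_\nu$ are winning probabilities in races of the second kind.

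By (8), the error in the lemma is at most $16\eta+C(\sum_\nu|c_\nu|)^2\epsilon^{1/4}$. This bound does not depend on $k$, and its infimum over $\eta$ tends to zero with $\epsilon$. $\square$

### Proof of Theorem IV.1

Let $p\in[L,2L]$ be a power of two, and put $H=D^{11/40}$. Let $\mu,\Lambda_j,A_j$ refer to $P$.

Put $\beta_j=\mathbb E[A_j(X)\mid X\in B]$. Lemma A.1(a) and Hölder's inequality give $|\beta_j|\le P(B)^{-1/p}p^j\le ep^j$. The conditional moment series of $X$ is $\mu\cdot(1+\sum_{j\ge1}\beta_j)$.

Write $\log(1+\sum_j\beta_j)=\sum_j\Gamma_j$ in homogeneous parts. Since $\sum_j|\beta_j|(8p)^{-j}\le e/7$, submultiplicativity gives

$$\sum_j|\Gamma_j|(8p)^{-j}\le-\log(1-e/7)<1 .$$

In particular $|\Gamma_j|\le(8p)^j$. Conditionally on $X\in B$, the $j$-th cumulant of $\langle X,y\rangle/\sqrt V$ is $j!\,g_j(y)$, where

$$g_j(y)=V^{-j/2}\big(\Lambda_j(y)+\Gamma_j(y)\big),\qquad\Lambda_1=0.$$

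Let $Y\sim Q$, and put $\alpha=H/\sqrt V\le D^{-9/40}$. For large $D$,

$$8p\alpha\le L^{-3},\qquad H^2\alpha^j\le L^{-3(j-2)}\quad(j\ge3).$$

Lemma A.1(b) for $P$ and Lemma A.1(c) for $Q$ therefore give

$$\|g_1(Y)\|_p\le e^2L^{-3},\qquad\|g_j(Y)\|_p\le2e^2j!\,L^{-3(j-2)}\quad(j\ge3).$$

For $j=2$, we have $\Lambda_2(y)-V/2=\langle A_2^Q(y),\Sigma_P\rangle$, where $A_2^Q(y)=(yy^\top-\Sigma_Q)/2$. Lemma A.1(a) and (c) give

$$\|g_2(Y)-\tfrac12\|_p\le p^2H^2/V+2e^2L^{-6}\le CL^{-3}.$$

By Markov's inequality, the $j$-th of these variables exceeds $e^j$ times its bound with probability at most $e^{-pj}$. The sum of these probabilities is at most $2e^{-L}$.

For every remaining $y$, the conditional mean is $O(L^{-3})$ and the conditional variance is $1+O(L^{-3})$. The standardized variable satisfies Lemma A.2 with $\Delta=cL^3$. Undoing the standardization changes $\log\bar\Phi(t)$ by $O((1+t_+^2)L^{-3})$, which proves (2). $\square$

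### Proof of Theorem IV.2

Put $\delta=\ell^{-2}$ and $q=\lceil3\log\ell\rceil$. Note that $L\ge\ell^4$.

**Step 1: local regions.** Fix $a$ and let $X\sim P_a$. Assumption IV.1 implies $\Sigma_a\preceq I$, so $\mathbb E|X-m_b|^2\le2e^{2\ell}$. Partition the set $\{x:\max_b|x-m_b|^2\le e^{5\ell}\}$ according to the values

$$\big\lfloor|x-m_b|^2/(\delta\sqrt D)\big\rfloor,\qquad b\le K.$$

There are at most $e^{6\ell^2}$ regions. Call a region *heavy* if its $P_a$-mass is at least $e^{-\ell^3}$. By Markov's inequality, the mass outside the heavy regions is at most $2\ell e^{-3\ell}+e^{6\ell^2-\ell^3}\le e^{-2\ell}$.

**Step 2: limited independence.** We claim that the following holds with probability at least $1-e^{-\ell}$. For all $a$, all heavy $B$, all $I\subseteq[n]$ with $|I|\le q$, and all $t_i\in\delta\mathbb Z\cap[-\ell,\ell]$,

$$\left|\log\frac{\mathbb P(W_i(X)>t_i\ \forall i\in I\mid X\in B)}{\prod_{i\in I}\bar\Phi(t_i)}\right|\le\frac{C|I|}{\ell}.\tag{9}$$

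For one such choice with $I\neq\emptyset$, let $j=\max I$ and

$$B'=B\cap\{x:W_i(x)>t_i\ \forall i\in I\setminus\{j\}\}.$$

The set $B'$ is independent of $x_j$. Call the choice *bad* if $P_a(B')\ge e^{-L}$ and (2) fails for $W_j$ at $t_j$, conditionally on $B'$. By Theorem IV.1, this has probability at most $2e^{-L}$. There are at most $e^{7\ell^2}$ choices, so none is bad with the stated probability.

On this event, (9) follows by induction on $|I|$. The induction hypothesis gives $P_a(B')\ge e^{-\ell^3-q\ell^2}\ge e^{-L}$. Then (2) adds an error of at most $C(1+\ell^3)/L=O(1/\ell)$.

From now on, fix a training set satisfying (9). The remaining steps involve no further exceptional event.

**Step 3: arbitrary thresholds.** Fix a heavy region $B$ and a point $x\in B$. For $X\in B$, define $W_i'$ by $|X-x_i|^2=\tilde r_i(x,W_i')$. By (1) and the choice of regions, $|W_i'-W_i(X)|\le\delta$.

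Put $\eta=Cq/\ell$ and $\zeta=e^{-\ell^2/3}$. For $|I|\le q$ and arbitrary real $t_i$,

$$\Big|\mathbb P(W_i'>t_i\ \forall i\in I\mid B)-\prod_{i\in I}\bar\Phi(t_i)\Big|\le\eta\prod_{i\in I}\bar\Phi(t_i)+\zeta.\tag{10}$$

Indeed, if some $t_i>\ell-1$, both terms on the left are at most $2\bar\Phi(\ell-2)\le\zeta$. Otherwise, bracket each constraint with $|t_i|\le\ell-1$ by constraints on $W_i$ at grid points within $2\delta$ of $t_i$. Since $|(\log\bar\Phi)'(t)|\le1+t_+$, this costs a factor $e^{O(1/\ell)}$ per constraint. A constraint with $t_i<1-\ell$ is dropped for the upper bound and replaced by a grid point in $[2-\ell,3-\ell]$ for the lower bound, at a smaller cost.

**Step 4: all samples at once.** Let $h_i:\mathbb R\to[0,1]$ be non-decreasing. Put

$$\chi_i=1-h_i(|X-x_i|^2),\qquad p_i=1-\mathbb Eh_i(\tilde r_i(x,Z_i)).$$

Each $\chi_i$ is a non-decreasing function of $W_i'$ with values in $[0,1]$, and hence an average of indicators of half-lines. By taking limits, (10) covers closed, empty and full half-lines too. Averaging it gives

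$$\Big|\mathbb E\Big[\prod_{i\in I}\chi_i\,\Big|\,B\Big]-\prod_{i\in I}p_i\Big|\le\eta\prod_{i\in I}p_i+\zeta\qquad(|I|\le q).$$

Take any $\mathcal M$. Put $u=\sum_{i\in\mathcal M}p_i$ and $u_0=\frac13\log\ell$. The Bonferroni inequalities, truncated at order $q$, give

$$\Big|\mathbb E\Big[\prod_{i\in\mathcal M}(1-\chi_i)\,\Big|\,B\Big]-\prod_{i\in\mathcal M}(1-p_i)\Big|\le\eta e^u+(n+1)^q\zeta+\frac{2u^q}{q!}.$$

If $u\le u_0+1$, the right side is at most $C\ell^{-1/3}$. Otherwise, choose a subset of $\mathcal M$ whose sum of $p_i$ lies in $[u_0,u_0+1]$. Dropping the other factors can only increase both products, so both terms on the left lie in $[0,e^{-u_0}+C\ell^{-1/3}]$.

Thus, for every $\mathcal M$, the true squared distances given $X\in B$ are $C\ell^{-1/3}$-close to $(\tilde r_i(x,Z_i))_{i\in\mathcal M}$.

**Step 5: the risk.** Give each label an independent uniform sign. Let $\mathcal M_+$ contain the samples whose label has the sign opposite to that of $y_a$, and let $F$ be their total weight. The inner product of $f_{\mathcal M}-e_{y_a}$ with the sign vector is $\pm2F$, so

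$$|f_{\mathcal M}-e_{y_a}|^2=4\,\mathbb E_{\rm signs}F^2.\tag{11}$$

Apply Lemma A.3 for each choice of signs, and integrate over $x\sim P_a$ in the heavy regions. The loss lies in $[0,2]$, so

$$|\mathcal B_a(\mathcal M)-\tilde{\mathcal B}_a(\mathcal M)|\le4\omega(C\ell^{-1/3})+2e^{-2\ell}.$$

This proves (4).

For (5), note that $\mathbb P(\tilde r_j(x,Z_j)\le R^2)\le\mathbb P(\tilde r_i(x,Z_i)\le R^2)$. Apply (10) with $|I|=1$ to both samples, and sum over regions. This gives a factor $(1+\eta)/(1-\eta)$ and an additive error of at most $3\zeta+e^{-2\ell}\le2n^{-2}$. Enlarge $\varepsilon(D)$ by $3\eta$. $\square$

### Proof of Corollary IV.1

By Proposition IV.1 and (4), the functions $\mathcal R+\mathcal B^*$ and $\sum_a\pi_a\tilde{\mathcal B}_a$ differ by at most $\varepsilon(D)$ on every subset. $\square$

### Proof of Theorem V.1

(i) For $i\in\mathcal S_a$,

$$\tilde r_i(X,Z_i)=s_{ia}+|X-m_a|^2-2\sqrt{D_{aa}}Z_i .$$

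Match $\mathcal M\cap\mathcal S_a$ and $\mathcal M'\cap\mathcal S_a$ in order of score, and give matched samples the same normal variable. None of their values $\tilde r_i$ increases in passing to $\mathcal M'$, and ties have probability zero. Hence no sample outside $\mathcal S_a$ gains weight.

The set $\mathcal M_+$ in (11) is disjoint from $\mathcal S_a$, so $\tilde{\mathcal B}_a(\mathcal M')\le\tilde{\mathcal B}_a(\mathcal M)$. Apply (4) twice.

(ii) We may assume that $n_a$ is large. Put $\xi_i=x_i-m_a$ for $i\in\mathcal S_a$, and let $\bar\xi$ be their mean. Then

$$|\xi_i-\bar\xi|^2=\Big(1-\frac2{n_a}\Big)s_{ia}-2E_i+|\bar\xi|^2,\qquad E_i=\frac1{n_a}\sum_{j\in\mathcal S_a\setminus\{i\}}\langle\xi_i,\xi_j\rangle .$$

Since $\mu_4=\Lambda_4+\Lambda_2^2/2$, Lemma A.1(b) gives $\mathbb E\langle\xi_i,\xi_j\rangle^4=|24\mu_4|^2\le CD_{aa}^2$ for $i\ne j$. Given $\xi_i$, the summands of $E_i$ are independent and centered, so $\mathbb EE_i^4\le CD_{aa}^2/n_a^2$. With probability at least $1-Cn_a^{-1/2}$, therefore,

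$$\max_i|E_i|\le n_a^{-1/8}\sqrt{D_{aa}} .\tag{12}$$

On this event, the $j$-th sample in the empirical order has a true score within $8n_a^{-1/8}\sqrt{D_{aa}}$ of the $j$-th smallest true score. For fixed $x$, the score models of the two selections thus differ by shifts of at most $\delta'=4n_a^{-1/8}$ in at most $n_a$ of the normal variables.

Splitting at $t=3\sqrt{\log n_a}$ shows that, for all $t$,

$$\bar\Phi(t-\delta')\le\big(1+C\delta'\sqrt{\log n_a}\big)\bar\Phi(t)+n_a^{-2}.$$

Define $p_i,p_i'$ for the two models as in Step 4, and put $u_i=\min(p_i,p_i')$. Then $|p_i-p_i'|\le C\delta'\sqrt{\log n_a}\,u_i+n_a^{-2}$ in the shifted coordinates, and $p_i=p_i'$ in the others. Since $\sum_iu_i\prod_{j\ne i}(1-u_j)\le1$, telescoping gives

$$\Big|\prod_i(1-p_i)-\prod_i(1-p_i')\Big|\le Cn_a^{-1/9}.$$

Lemma A.3 and (11) prove the claim with $\varepsilon'(n_a)=4\omega(Cn_a^{-1/9})$.

(iii) Here $\mathcal B_a$ is twice the misclassification probability on class $a$. It cannot decrease when samples of other classes are added. For a current class, this gives $\mathcal B_a(\mathcal M^\star)\le\mathcal B_a([n])$.

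Let $\mathcal S_{\rm cur}$ denote the current data. For an old class, a wrong nearest neighbor is either current or old, so

$$\mathcal B_a(\mathcal M^\star)\le\mathcal B_a\big((\mathcal M^\star\cap\mathcal S_a)\cup\mathcal S_{\rm cur}\big)+\mathcal B_a(\mathcal M^\star_{\rm old}).$$

By (i) and the same monotonicity, the first term is at most $\mathcal B_a(\mathcal M)+2\varepsilon(D)$. Sum over classes and use Proposition IV.1. $\square$

### Proof of Theorem VI.1

By (12), Algorithm 1 is a score rule with a permitted perturbation. By Theorem IV.2, it suffices to analyze the score risk. We take probabilities jointly over the training data, the selection, $X$ and the $Z_i$. If an event has joint probability tending to one, then its probability given the data and the selection tends to one in probability.

**Step 1: extreme values.** Put $A=\sqrt{2\log n}$, $\xi_i=\Sigma^{1/2}G_i$ and

$$U_i=\frac{\operatorname{tr}\Sigma-|\xi_i|^2+2\sqrt D\,Z_i}{\sqrt{(\kappa+3)D}} .$$

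The pairs $(S_i,U_i)$ are independent and identically distributed. They have mean zero, unit variances and covariance tending to $\varrho$.

For fixed $s,t$, the variable $A(sS_i+tU_i)$ is the sum of an independent normal term and $\sum_\nu\theta_\nu(G_{i\nu}^2-1)$, with $\max_\nu|\theta_\nu|\to0$. Since $\log\mathbb Ee^{\theta(G^2-1)}=\frac12(\kappa-1)\theta^2(1+O(\theta))$,

$$A^{-2}\log\mathbb Ee^{A(sS_i+tU_i)}\longrightarrow\tfrac12(s^2+2\varrho st+t^2).$$

By the Gärtner–Ellis theorem [22, Theorem 2.3.6], the vector $(S_i,U_i)/A$ satisfies a large deviation principle with speed $\log n$ and rate

$$\mathcal I(s,u)=s^2+\frac{(u-\varrho s)^2}{1-\varrho^2}.$$

A union bound and binomial concentration now give three facts about each class, with probability tending to one.

- All its points $(S_i,U_i)/A$ lie in any fixed neighborhood of the ellipse $\{\mathcal I\le1\}$.
- Any fixed open set meeting $\{\mathcal I<1\}$ contains a positive power of $n$ of these points, and hence more than $k$.
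- For fixed $s\in(0,1)$, there are $n^{1-s^2+o(1)}$ points with $S_i/A>s$.

The selection cutoff for $S_i/A$ therefore tends to $\sqrt{1-\gamma}$, also under the permitted perturbations. Among the kept samples, both the largest and the $k$-th largest value of $U_i/A$ tend to

$$\vartheta=\max\{u:\mathcal I(s,u)\le1,\ s\ge\sqrt{1-\gamma}\}.$$

For a complete class, both tend to one.

The upper boundary of the ellipse is $(\sin\psi,\cos(\psi-\arcsin\varrho))$, for $|\psi|\le\pi/2$. Hence

$$\vartheta=\cos\big((\arccos\sqrt\gamma-\arcsin\varrho)_+\big).$$

It follows that $\vartheta>1-\sigma$ if $\gamma>\gamma^*(\varrho,\sigma)$, and $\vartheta<1-\sigma$ if $\gamma<\gamma^*(\varrho,\sigma)$.

**Step 2: competition between classes.** Write $X=m_a+\xi$ and $\Delta=m_{b(i)}-m_a$. By (1),

$$\tilde r_i=|\xi|^2+|\xi_i|^2+|\Delta|^2+2\langle\xi_i-\xi,\Delta\rangle-2\sqrt D\,Z_i .$$

Apply Lemma A.1(a) with $j=1$ and $p\asymp\log n$. It shows that the inner products are uniformly $O(|\Delta|\log n)=o(\sqrt D)$ in probability. With $\sigma_{aa}=0$, we obtain

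$$\tilde r_i=|\xi|^2+\operatorname{tr}\Sigma-A\sqrt{(\kappa+3)D}\,\big(U_i/A-\sigma_{ab(i)}+o(1)\big).$$

Call the last bracket the *level* of sample $i$. The $k$ nearest samples of class $b$ have limiting level $\vartheta-\sigma_{ab}$ if $b$ is old, and $1-\sigma_{ab}$ if $b$ is current.

If $a$ is current, its own level is strictly highest, so the loss is zero with probability tending to one. The same holds if $a$ is old and $\vartheta>1-\sigma_a$. If $\vartheta<1-\sigma_a$, then with probability tending to one no class-$a$ sample is among the $k$ nearest. The loss is then at least one, and it equals two when $k=1$. This proves (i).

With all classes complete, the same comparison gives $\mathcal B_a([n])\to0$ for every $a$. Since $\mathcal R([n])\ge0$, it follows that $\mathcal B^*\to0$.

**Step 3: arbitrary buffers.** Given the data, the maximum of $U_i$ over any set of at most $N$ class-$a$ samples is stochastically dominated by the maximum over the $N$ densest. This follows from the matching in the proof of Theorem V.1(i).

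The latter maximum, divided by $A$, tends to $\vartheta$ evaluated at $\varrho_{\max}$. Under the hypothesis of (ii), this is less than $1-\sigma_a$. Some current class has $k$ samples at level $1-\sigma_a-o(1)$, on an event that does not depend on $\mathcal M$. Hence, uniformly in $\mathcal M$, class $a$ receives weight zero with probability tending to one. This proves (ii), with loss two when $k=1$.

Part (iii) follows from these two parts and Proposition IV.1. $\square$
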